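# Weak deductive closure, accepted beliefs and possibility measures

Claude

*Autonomous unpublished manuscript*

## Abstract

A monotone set function accepts an event in a context when, within that context, it rates the event above its negation. Full deductive closure of these beliefs is known to exclude most numerical models of uncertainty. This paper determines how much is gained by weakening the logic. Take any rule with k jointly consistent premises, none of which alone entails the conclusion. We show that if the rule preserves acceptance in every context of a finite state space, then, for a single possibility distribution, the confidence in each event lies between the largest and the k-th largest possibility of its states. No other propositional rule yields a bound of this kind. A function obeying such a rule is exactly maxitive if it is non-atomic. The same holds on a finite space if it is positive on non-empty events and has independent repetitions of every length that obey the rule.

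## 1. INTRODUCTION

Since the lottery paradox (Kyburg 1961), it has been clear that degrees of confidence and logically closed sets of beliefs fit together badly. Dubois, Fargier and Prade (1998) examined the conflict without committing to one theory of uncertainty. They required the beliefs accepted by a confidence relation to be deductively closed in every context. Possibility measures pass this test, while few probability, belief or plausibility functions do. Their paper closes by proposing a way out: replace classical closure by something weaker, for instance by letting the accepted beliefs be a union of closed sets that may contradict one another. This raises two questions:

- which weakened logics make room for confidence functions far from possibility measures?
- what does a confidence function look like when its accepted beliefs obey one of the others?

We answer the first question for all propositional inference rules, and the second up to a bounded number of states. Call a rule *productive* if its premises are jointly consistent and none of them alone entails its conclusion. This says only that the rule sometimes obtains something new by combining compatible beliefs. Suppose that a productive rule with k premises preserves the beliefs accepted by a monotone function g, in every context. On a finite state space, we prove that there is one possibility distribution π such that

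$$\text{the }k\text{-th largest value of }\pi\text{ on }A\;\le\; g(A)\;\le\;\text{the largest value of }\pi\text{ on }A$$

for every event A. The bound does not depend on the number of states and cannot be improved. Every non-productive rule allows unbounded departures from possibility theory.

The gap closes under either of two richness assumptions: that g is non-atomic, or that g is positive on non-empty events and has independent repetitions of every length obeying the same rule. Among such functions, any one classically valid productive rule, however weak, characterizes the maxitive ones.

The closest earlier work assumes full closure under conjunction. Friedman and Halpern (2001) and Dubois, Fargier and Prade (1998, 2004) show that it leads to the preferential inference of Kraus, Lehmann and Magidor (1990). The probabilities that satisfy it are the big-stepped ones (Snow 1999; Benferhat et al. 1999). Closed sets of probabilistically accepted beliefs are further studied by Douven and Williamson (2006), Leitgeb (2014), Flaminio et al. (2025) and Mierzewski (2025). Weak conjunction rules are due to Schotch and Jennings (1980), and their semantics for one fixed set of beliefs is known (Apostoli and Brown 1995; Apostoli 1996). Dubois, Prade and Rico (2013) represent monotone set functions by *families* of possibility measures. The new point here is that a weak rule, once imposed in all contexts on a numerical function, produces a *single* possibility distribution.

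Section 2 fixes the framework. Section 3 reduces productive rules to one chain of axioms and proves the main theorem. Section 4 gives the two exact characterizations. Section 5 treats the cost of representation, probabilities, and the extreme case of full closure, including Shafer's plausibility functions.

## 2. BACKGROUND

### 2.1 CONFIDENCE FUNCTIONS

Events are subsets of a set S of states, which is finite except in Section 4.1. A *confidence function* is a set function g such that g(∅) = 0, g(S) = 1, and A ⊆ B implies g(A) ≤ g(B). Probabilities, belief and plausibility functions (Shafer 1976), and lower and upper probabilities are examples.

A *possibility distribution* is a map π: S → [0,1] with maximum 1. Its possibility measure is $\Pi(A)=\max_{s\in A}\pi(s)$, with Π(∅) = 0 (Zadeh 1978). On a finite space, the possibility measures are exactly the confidence functions that are *maxitive*, meaning that g(A ∪ B) = max(g(A), g(B)).

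Let $\Pi_j(A)$ be the j-th largest value of π on A, counting repetitions, and let $\Pi_j(A)=0$ if |A| < j. Thus $\Pi_{n+1}(A)$ is the possibility of A after its n best states have been removed.

**Definition 1.** *The defect of g is the least n ≥ 0 such that $\Pi_{n+1}\le g\le\Pi$ for some possibility distribution π.*

The functions of defect 0 are the possibility measures.

### 2.2 ACCEPTED BELIEFS AND INFERENCE RULES

Let λ ≥ 1. An event A is *accepted in the context* C ⊆ S, *at odds* λ, if

$$g(A\cap C)>\lambda\, g(C\setminus A).$$

**Unless odds are mentioned, λ = 1.** This is the notion of Dubois, Fargier and Prade (1998). It corresponds to Bayesian conditioning for probabilities, Dempster's conditioning for plausibility functions, and geometric conditioning for belief functions. For a probability, odds λ amount to the threshold condition P(A|C) > λ/(1+λ).

A *rule* $\varphi_1,\dots,\varphi_k\,/\,\psi$ consists of propositional formulas. We take k ≥ 2, repeating a premise if necessary. An instance of the rule is obtained by substituting events for the variables or, equivalently, by attaching a truth assignment to every state. The beliefs of a context are *closed* under the rule if, in every instance with accepted premises, the conclusion is accepted. The function g *obeys* the rule if this holds in every context.

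**Definition 2.** *A rule is productive if $\varphi_1\wedge\dots\wedge\varphi_k$ is satisfiable and no single $\varphi_i$ entails ψ.*

The AND rule, modus ponens and resolution are productive. So is, for each n ≥ 1, the rule of Schotch and Jennings:

$$(\mathrm{SJ}_n)\qquad p_0,\dots,p_n\ \Big/\ \bigvee_{i<j}(p_i\wedge p_j).$$

SJ₁ is the AND rule, and the rules weaken as n grows.

A possibility measure obeys every classically valid rule, at all odds. Indeed, if Π(C) > 0, it accepts exactly the supersets of {s ∈ C : λπ(s) ≥ Π(C)}. If Π(C) = 0, it accepts nothing.

We will also use *coarsening*. Take finitely many disjoint events whose union has positive confidence, regard these cells as states, and rescale g so that their union has value 1. The new function obeys every rule that g obeys, at the same odds, since its contexts and instances give contexts and instances for g.

## 3. WEAK ACCEPTANCE FUNCTIONS

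Call X ⊆ C *tenable in* C if C∖X is not accepted, that is, if λg(X) ≥ g(C∖X). Within C, a superset of a tenable event is tenable. It follows that an event is accepted in C if and only if it meets every tenable event of C.

**Definition 3.** *Let n ≥ 1. A confidence function satisfies the weak acceptance axiom* Acₙ *if, in every context, each tenable event contains a tenable event with at most n states.*

**Proposition 1.** *Fix a context C and odds λ. The following are equivalent:*

1. *the beliefs accepted in C are closed under some productive rule with n+1 premises;*
2. *they are closed under* SJₙ*;*
3. *every minimal tenable event of C has at most n states.*

*These conditions hold if the accepted beliefs form a union of at most n deductively closed sets.*

**Proof:** Clearly (2) implies (1).

Assume (1), with k = n+1 premises. Choose a truth assignment $v_0$ satisfying all the premises and, for each i = 1, …, k, an assignment $v_i$ satisfying $\varphi_i\wedge\neg\psi$. Suppose that a minimal tenable event X has at least k states. Split it into non-empty parts $X_1,\dots,X_k$. Attach $v_i$ to the states of $X_i$, and $v_0$ to all states outside X. The i-th premise then contains $(C\setminus X)\cup X_i$, which is accepted because $X\setminus X_i$ is not tenable. The conclusion misses the tenable event X, so it is not accepted. This contradiction proves (3).

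Assume (3). Let $A_0,\dots,A_n$ be accepted and let W be a minimal tenable event. Each $A_i$ meets W and |W| ≤ n, so some state of W lies in two of the $A_i$. The conclusion of SJₙ therefore meets every tenable event, which proves (2).

Finally, in a union of n closed sets, two of any n+1 beliefs lie in the same closed set. That set contains the conclusion of SJₙ. ∎

The equivalence of (2) and (3) is the finite form of the known semantics of weak aggregation, and the reduction of all rules to one chain is in the spirit of Post (1941). Ac₁ is the acceptance axiom Ac of Dubois, Fargier and Prade. Note that Acₙ follows even if each context uses a different productive rule with n+1 premises.

### 3.1 EXAMPLES

**Example 1.** For the uniform probability on 2n states, X is tenable in C exactly when |X| ≥ |C|/2. Hence Acₙ holds.

**Example 2.** Let π be positive and injective on at least 2n−1 states, and let g be Πₙ, rescaled. In a context with at least 2n−1 states, g accepts the events that hold in a majority of its 2n−1 most possible states. For n ≥ 2 the AND rule fails. But if X is tenable and |X| ≥ n, its n best states already form a tenable event, so Acₙ holds.

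### 3.2 RELATIONS WITH POSSIBILITY THEORY

Example 2 is typical in the following sense.

**Theorem 1.** *Let S be finite and let g satisfy* Acₙ *at odds λ. Then there is a possibility distribution π such that, for every event A,*

$$\Pi_{n+1}(A)/\lambda\;\le\;g(A)\;\le\;\Pi(A).$$

**Proof:** Let $0=t_0<t_1<\dots<t_r$ list all the values of g and of λg. Starting from $N_{-1}=\emptyset$, choose $N_j$ maximal under inclusion among the events that contain $N_{j-1}$ and have confidence at most $t_j$. This is possible because $N_{j-1}$ is such an event. Once $t_j\ge1$, we have $N_j=S$. Define

$$\pi(s)=\min\{t_j : s\in N_j\}.$$

If $\Pi(A)=t_j$, then $A\subseteq N_j$, so $g(A)\le t_j$. This proves the upper bound. Taking A = S shows that the maximum of π is 1.

For the lower bound, let $\lambda g(A)=t_j$ and put

$$X=A\setminus N_j=\{s\in A:\pi(s)>\lambda g(A)\}.$$

We must show that |X| ≤ n. By monotony, $\lambda g(X)=t_i$ for some i ≤ j. The event X is disjoint from $N_i$, and $g(N_i)\le t_i$. So X is tenable in the context $X\cup N_i$. By Acₙ there is W ⊆ X with |W| ≤ n such that

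$$g\big(N_i\cup(X\setminus W)\big)\le\lambda g(W)\le t_i.$$

The maximality of $N_i$ forces X = W. ∎

The productive rules are the only ones with this effect.

**Theorem 2.** *Consider a rule with k premises, and confidence functions on finite state spaces.*

- *If the rule is productive, every function obeying it has defect at most k−1. The bound is attained for $\mathrm{SJ}_{k-1}$.*
- *If the rule is not productive, functions of arbitrarily large defect obey it.*

**Proof:** The bound follows from Proposition 1 and Theorem 1. For sharpness, take Example 1 with n = k−1. Suppose that $\Pi_n\le g\le\Pi$, and number the states by decreasing π. Then

$$\tfrac{n+1}{2n}=g(\{s_n,\dots,s_{2n}\})\le\pi(s_n)=\Pi_n(\{s_1,\dots,s_n\})\le\tfrac{n}{2n},$$

which is false.

Now let the rule be non-productive. Take |S| = kr. Put g(A) = 1 if |S∖A| < r, and g(A) = 0 otherwise. If some premise entails the conclusion, g obeys the rule by monotony. Otherwise the premises are jointly inconsistent. An event accepted in any context omits fewer than r states of S, so any k accepted events have a common state. Hence no instance has all its premises accepted, and again g obeys the rule.

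Suppose that $\Pi_{n+1}\le g\le\Pi$, and let H = {s : π(s) = 1}. Then g(S∖H) < 1, so |H| ≥ r. A subset A of H with r states omits at least r states, so $\Pi_{n+1}(A)\le g(A)=0$. This gives n ≥ r. ∎

In particular, if the accepted beliefs form a union of at most n closed sets in every context, the defect is at most n.

Theorem 1 also constrains revision. On contexts of positive possibility, conditioning Π is a rational revision in the sense of Gärdenfors (1988); see Dubois and Prade (1992).

**Corollary 1.** *Let g satisfy* Acₙ*, and take π from Theorem 1. For all A and C there is W ⊆ C with |W| ≤ n such that g accepts A in C if and only if Π accepts A in C∖W.*

**Proof:** Put X = A ∩ C and Y = C∖A. If g(X) > g(Y), let W = {s ∈ Y : π(s) > g(Y)}. Then Π(X) ≥ g(X) > g(Y) ≥ Π(Y∖W). Otherwise let W = {s ∈ X : π(s) > g(X)}. Then Π(X∖W) ≤ g(X) ≤ g(Y) ≤ Π(Y). In both cases |W| ≤ n by Theorem 1. ∎

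So g agrees with one fixed rational revision wherever the verdict of the latter is unaffected by deleting up to n states.

Small defect is necessary for weak closure, but not sufficient. Take a probability with two states of weight proportional to $4^{-i}$ for each i = 1, …, r, listed by decreasing weight. Let π(s) be the total probability of s and the states after it. Any three states outweigh the value of π at the last of them, so the defect is at most 2. Yet one state from each pair gives a minimal tenable event of S with r states.

### 3.3 PARTIAL CONFIDENCE RELATIONS

A *confidence relation* is a transitive relation ≥ on events that extends inclusion. It accepts A in C if A ∩ C > C∖A. Under full closure, its accepted beliefs can be derived from a family of possibility rankings (Dubois, Fargier and Prade 2004). Nothing similar holds for weak closure, so the numerical scale in Theorem 1 is essential.

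**Proposition 2.** *For each n there is a confidence relation whose accepted beliefs form a union of at most three closed sets in every context, and for which no function g satisfying* Acₙ *has g(A) > g(B) for all disjoint A, B with A > B.*

**Proof:** Split S into three blocks $Y_1,Y_2,Y_3$ of n+1 states each. Let A ≥ B if B ⊆ A, or if B lies in one block and A meets both other blocks. Composing a comparison of the second kind with an inclusion gives one of the second kind. Two comparisons of the second kind cannot be composed. So ≥ is transitive.

If C meets all three blocks, the accepted events are those containing some $C\setminus Y_i$. In any other non-empty context they are the supersets of C.

Let g satisfy Acₙ, and take π from Theorem 1. Let $y_i$ minimize π on $Y_i$, and number the blocks so that $\pi(y_1)$ is the largest of the three minima. Then $g(Y_1)\ge\pi(y_1)\ge g(\{y_2,y_3\})$, although $\{y_2,y_3\}>Y_1$. ∎

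## 4. NON-ATOMICITY AND INDEPENDENCE

Theorem 1 allows boundedly many exceptional states in each event. This section gives two settings in which that freedom disappears.

### 4.1 NON-ATOMIC CONFIDENCE FUNCTIONS

Here g is defined on any algebra of subsets of a possibly infinite set S. The next condition is a variant of the small-event postulate of Savage (1954).

**Definition 4.** *The function g is non-atomic if, whenever g(A) > g(B), there is a finite partition of S into events such that g(A∖E) > g(B) for every cell E.*

Lebesgue measure on [0,1] is non-atomic. So are its strictly increasing transforms, and the maxitive functions $A\mapsto\operatorname{ess\,sup}_A\pi$.

**Theorem 3.** *A rule is productive if and only if every non-atomic confidence function obeying it is maxitive.*

**Proof:** Let g be non-atomic and obey a productive rule with n+1 premises. It suffices to prove maxitivity for disjoint A and B. Suppose that g(C) > g(A) ≥ g(B), where C = A ∪ B.

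We claim that for every j there is a finite partition such that g(C∖W) > g(A) for each union W of at most j cells. This is trivial for j = 0. Given a partition for j, apply Definition 4 to the pair (C∖W, A) for each of the finitely many such W. The common refinement of the old partition and all the new ones works for j+1.

Take the partition for j = n. Refining it preserves the property, so we may assume that A and B are unions of cells. By coarsening and Proposition 1, Acₙ holds for the cells. Since A is tenable in C, some union W ⊆ A of at most n cells satisfies g(C∖W) ≤ g(W) ≤ g(A). This is a contradiction.

Conversely, take a non-productive rule with k premises. On the Borel subsets of [0,1], put g(A) = 1 if A has Lebesgue measure greater than 1 − 1/k, and g(A) = 0 otherwise. This function is non-atomic and not maxitive. Any k accepted events intersect, so it obeys the rule as in the proof of Theorem 2. ∎

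### 4.2 INDEPENDENT REPETITIONS

Return to a finite S. A numerical theory should be able to describe repeated independent trials. We ask only for factorization on rectangles, leaving all other values free.

**Definition 5.** *An independent repetition of g of length N is a confidence function G on $S^N$ such that $G(A_1\times\dots\times A_N)=g(A_1)\cdots g(A_N)$ for all events $A_1,\dots,A_N$.*

**Theorem 4.** *Fix a classically valid productive rule and odds λ ≥ 1. Let g be positive on non-empty events. Then g has independent repetitions of every length that obey the rule at odds λ if and only if g is a possibility measure.*

**Proof:** If g is a possibility measure, use the possibility distribution $\pi(s_1)\cdots\pi(s_N)$.

Conversely, suppose that g has such repetitions and is not maxitive. There are disjoint non-empty A and B with c = g(A ∪ B) > g(A) ≥ g(B). Put α = g(A)/c and β = g(B)/c, so that 0 < β ≤ α < 1. Let k be the number of premises. Choose j ≥ 1 with $\beta>\lambda\alpha^{j-k}$, and then $N>j+k2^j$. Let G be a repetition of length N obeying the rule.

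For z ⊆ {1, …, N}, consider the rectangle whose factors are B at the coordinates in z and A elsewhere. Coarsen G to these $2^N$ cells, identify each cell with z, and call the resulting function G′. For disjoint index sets x and y, let [x; y] = {z : x ⊆ z ⊆ x ∪ y}. This event corresponds to a rectangle, so

$$G'([x;y])=\beta^{|x|}\alpha^{N-|x|-|y|}\le\alpha^{N-|y|}.$$

By Proposition 1 and Theorem 1, there is π with $\Pi_k\le\lambda G'$ and G′ ≤ Π. Put

$$H=\{z:\pi(z)>\lambda\alpha^{N-k}\}.$$

If |y| = k, then [x; y] contains fewer than k members of H. Hence, for each x, fewer than k indices i ∉ x satisfy x ∪ {i} ∈ H: otherwise k of them would form such a set y.

We can therefore choose distinct indices $i_1,\dots,i_j$, one after another, so that no non-empty set of chosen indices belongs to H. Indeed, at most $j+k2^j$ indices are forbidden at each stage. The event $E=[\{i_1\};\{i_2,\dots,i_j\}]$ then misses H, so

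$$\beta\alpha^{N-j}=G'(E)\le\Pi(E)\le\lambda\alpha^{N-k}.$$

This contradicts the choice of j. ∎

Thus raising the acceptance odds does not help either. Positivity cannot be dropped: the function that is 1 on S and 0 elsewhere has repetitions of the same form, and they all obey the AND rule.

## 5. NUMERICAL REPRESENTATIONS OF WEAK ACCEPTANCE

Throughout this section S is finite, with m states.

### 5.1 THE COST OF REPRESENTATION

A general confidence function takes exponentially many values to specify, whereas a possibility measure takes m. Weak closure already forces a polynomial description of the accepted beliefs of all contexts.

Call an event *small* if it has at most n states. Let $g_n(A)$ be the largest confidence of a small subset of A.

**Theorem 5.** *If g satisfies* Acₙ*, there is a family 𝓕 of at most $(m+1)^{6n}$ events such that, for disjoint A and B, g(A) ≥ g(B) holds if and only if*

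- *$g_n(A)>g_n(B)$, or*
- *B ⊆ F and $g(F)\le g_n(A)$ for some F ∈ 𝓕.*

**Proof:** For disjoint A and B with g(A) ≥ g(B), Acₙ provides a small W ⊆ A such that

$$g((A\cup B)\setminus W)\le g(W)\le g(A).\qquad(*)$$

In particular, $g_n(A)\ge g(B)\ge g_n(B)$.

For disjoint small V and W with g(V) = g(W) = t, let

$$\mathcal M(V,W)=\{X\subseteq S\setminus(V\cup W): g(V\cup X)=g(W\cup X)=t\}.$$

Let 𝓕 consist of all events V ∪ X with X maximal in some $\mathcal M(V,W)$.

To count them, take maximal X and X′ in $\mathcal M(V,W)$, and put Y = X′∖X. The events W ∪ Y and V ∪ X are disjoint and both have confidence t. By (∗), there is a small E ⊆ W ∪ Y with g(V ∪ X ∪ (Y∖E)) = t. Symmetrically, there is a small E′ with g(W ∪ X ∪ (Y∖E′)) = t. So X ∪ (Y∖(E ∪ E′)) belongs to $\mathcal M(V,W)$, and the maximality of X gives |Y| ≤ 2n. Any two maximal members thus differ in at most 4n states, and there are at most $(m+1)^{4n}$ of them. There are at most $(m+1)^{2n}$ pairs (V, W), which gives the bound.

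If $g_n(A)>g_n(B)$, then g(B) ≥ g(A) is excluded by the consequence of (∗) noted above. The second condition gives g(B) ≤ g(F) ≤ g(A) directly.

Conversely, suppose that g(A) ≥ g(B) and that the first condition fails. Then $g_n(A)=g(B)$; call this value t. Choose a small W ⊆ A with g(W) = t. Applying (∗) to the pair (B, W) gives a small V ⊆ B such that, with X = B∖V,

$$t\le g(W\cup X)\le g(V)\le g(V\cup X)=t.$$

So $X\in\mathcal M(V,W)$, and B lies in some F ∈ 𝓕 with g(F) = t. ∎

The exponent must grow linearly with n. Fix a state z and any family 𝓗 of n-element subsets of S∖{z}. Put g(A) = 1 if A contains z and meets every member of 𝓗, and g(A) = 0 otherwise. Every tenable event of a context C contains a tenable event of the form {z} ∩ C or H ∩ C with H ∈ 𝓗, so Acₙ holds. Different families give different accepted beliefs in S. Hence some descriptions need at least $\binom{m-1}{n}$ bits.

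### 5.2 PROBABILITIES

**Corollary 2.** *Let 1/2 ≤ θ < 1. Suppose that, whenever P(C) > 0, the events A with P(A|C) > θ are closed under a productive rule with k premises. Then, for every j, some set of at most jk states has probability at least $1-\theta^j$.*

**Proof:** Apply Theorem 1 with λ = θ/(1−θ), and number the states by decreasing π. Let $\tau_i$ be the probability left after the first i states. For i+k ≤ m,

$$\tau_{i+k}\le\pi(s_{i+k})=\Pi_k(\{s_{i+1},\dots,s_{i+k}\})\le\lambda(\tau_i-\tau_{i+k}).$$

So $\tau_{i+k}\le\theta\,\tau_i$, and the claim follows by iteration. ∎

For λ = 1 more is true. Discard the null states and write $p_1\ge\dots\ge p_m>0$. Say that there is a *step* at i if $p_i>p_{i+1}+\dots+p_m$. Cutting the list after each step divides it into *blocks*. The initial segments that end at a step are the stable sets of Leitgeb (2014).

**Theorem 6.** *If a probability satisfies* Acₙ*, its last block has at most 2n states and every other block has at most 2n−1. Both bounds are attained.*

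**Proof:** Take the states of one block as cells. If it is not the last block, add one more cell made of all later states. This gives M cells with weights $q_1\ge\dots\ge q_M>0$, where $q_i\le q_{i+1}+\dots+q_M$ for i ≤ M−2. By coarsening and Proposition 1, Acₙ holds for the cells. We must show that M ≤ 2n, and may assume M ≥ 3.

Place the first M−2 cells, in order, each on the lighter pan of a balance. By induction, the imbalance after i cells is at most $q_{i+1}+\dots+q_M$. Call the last two cells B and D, with weights b ≥ d. The pans hold events X and Y with

$$\delta=P(X)-P(Y)\in[0,\,b+d],$$

and each of their cells weighs at least b.

For disjoint U and V, the event U is minimal tenable in U ∪ V whenever P(U) − P(V) is non-negative and less than twice the weight of every cell of U. We find two such pairs (U, V).

- If δ < b, take (X ∪ B, Y) and (Y ∪ B, X). Their margins are b+δ and b−δ, both in [0, 2b).
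- If δ ≥ b, take (X, Y ∪ B) and (Y ∪ B ∪ D, X). Their margins are δ−b and b+d−δ, both in [0, d].

In either case the sizes of the two minimal tenable events add up to M. So M ≤ 2n.

Example 1 attains the first bound. The second is attained by 2n−1 equal weights followed by one much smaller weight. ∎

For n = 1 this is the known big-stepped condition. Weakening the logic only spaces the big steps further apart.

### 5.3 FULL CLOSURE AND PLAUSIBILITY FUNCTIONS

Dubois and Prade (1995) describe the functions whose beliefs are closed in one context, and ask which functions have this property in all contexts. Dubois, Fargier and Prade (1998) leave the question open even for plausibility functions. Tenable events give a short answer.

Group the states into levels $L_1,\dots,L_r$ according to the values $v_1>\dots>v_r$ that g takes on singletons. Put

$$T_i=L_i\cup\dots\cup L_r,\qquad K_i=\{s\in L_i: g(T_i\setminus\{s\})\le v_i\}.$$

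**Proposition 3.** *A confidence function satisfies* Ac₁ *if and only if*

*(a) $g(T_{i+1})<v_i$ for all i < r, and*

*(b) for each i, either $K_i=L_i$ or $g(K_i)>v_i$.*

**Proof:** Ac₁ says that each non-empty tenable event contains a tenable singleton.

Assume Ac₁. Let i < r and $s\in L_i$. In the context $T_{i+1}\cup\{s\}$, no singleton of $T_{i+1}$ is tenable. Hence $T_{i+1}$ is not tenable, which is (a). In the context $T_i$, the tenable singletons are those of $K_i$. If $K_i\ne L_i$, then $T_i\setminus K_i$ meets $L_i$ and is not tenable. So $g(K_i)>g(T_i\setminus K_i)\ge v_i$, which is (b).

Assume (a) and (b). Let X be non-empty and tenable in C, and let $L_i$ be the first level that C meets. By (a), X meets $L_i$. If X meets $K_i$, we are done. Otherwise $K_i\ne L_i$, so $g(K_i)>v_i$ and $K_i\neq\emptyset$. Any subset of $T_i$ omitting a state of $K_i$ has confidence at most $v_i$. Hence $g(C\setminus X)\le g(X)\le v_i$, so C∖X omits a state of $K_i$. Since X misses $K_i$, C omits that state too. Thus $g(C)\le v_i$, and every singleton of $X\cap L_i$ is tenable. ∎

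**Corollary 3.** *A plausibility function Pl satisfies* Ac₁ *if and only if (a) holds and, for every level with $|L_i|\ge2$ and every focal set F, one of the following is true:*

- *F misses $T_i$;*
- *F contains $L_i$;*
- *$|L_i|=2$ and $F\cap T_i$ is a single state of $L_i$.*

**Proof:** Pl(A) is the total mass of the focal sets meeting A. So, for y ∈ A, we have Pl(A) = Pl({y}) exactly when every focal set meeting A contains y.

Suppose that $y\in L_i\setminus K_i$ and $Pl(K_i)>v_i$. Then $|K_i|\ge2$. For each $s\in K_i$, the pair {y, s} omits a state of $K_i$, so $Pl(\{y,s\})=v_i$. Every focal set meeting $K_i$ therefore contains y, and $Pl(K_i)\le v_i$, a contradiction. Hence (b) reduces to $K_i=L_i$.

For $|L_i|=1$, this equality follows from (a), or is trivial if i = r. For $|L_i|\ge2$, it says that, for all distinct $s,y\in L_i$, every focal set meeting $T_i\setminus\{s\}$ contains y. If $|L_i|=2$, this means that every focal set meeting $T_i\setminus L_i$ contains $L_i$. If $|L_i|\ge3$, it means that every focal set meeting $T_i$ contains $L_i$. ∎

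## 6. SUMMARY AND CONCLUSIONS

One might attribute the conflict between numerical confidence and logical belief to the strength of the AND rule. The results above show that any rule drawing a new conclusion from consistent premises has nearly the same effect. With k premises, it confines a confidence function on a finite space to within k−1 states of one possibility measure. Under non-atomicity, or under positivity and independent repetition, it forces maxitivity. Unions of boundedly many closed sets obey such a rule, so they fall under the same theorems.

Three assumptions are used: the rule holds in every context, acceptance compares an event with its negation inside that context, and confidence lies on a numerical scale. Proposition 2 shows that the last one matters. An agent who wants both to combine accepted beliefs by a fixed productive rule and to stay far from possibility theory must give up one of the three.
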